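# Accuracy Requirements of Parameterized Stochastic Hybrid Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameterized stochastic hybrid approximation solves multi-stage stochastic optimization problems by adding learned slopes to user-provided cost-to-go approximations. The curvature of these approximations is never corrected. In this work, the accuracy that it must have is determined.

Consider $T$-stage problems with strongly convex quadratic costs, linear equality constraints, deterministic matrices, and bounded random vectors with an arbitrary joint distribution. Let $\epsilon_t<1$ bound the relative curvature error at stage $t$. If $\epsilon_2^2+\dots+\epsilon_{T-1}^2<1$, the step-weighted average of the expected optimality gaps vanishes for all fixed positive widths of the radial basis functions. If the sum exceeds one, then for all such widths there is an instance whose expected gap tends to infinity. The critical uniform error is therefore exactly $1/\sqrt{T-2}$. The criterion extends to smooth strongly convex costs when errors are measured against a quadratic reference model.

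With scenario-dependent matrices on a finite tree, the critical error has order $T^{-1/2}$ if corrections are not shared among scenarios, and is exponentially small if they are. With inequality constraints, no positive error tolerance guarantees convergence, even for five deterministic stages.

## 1 Introduction

Operators of power systems, inventories and portfolios often have a simplified model of how present decisions affect future costs. An algorithm that starts from such a model and repairs it with samples can be much cheaper than one that starts from nothing. To rely on it, one needs to know how wrong the model may be.

Most algorithms for convex multi-stage problems do not raise this question. The cutting-plane method of Pereira & Pinto builds its own cost-to-go functions [10], and Girardeau, Leclère & Philpott proved convergence of methods of this type on finite trees [6]. Lan & Zhou and Zhang & Jaillet analyzed first-order methods based on conditional sampling [8] [15]. Barty, Roy & Strugarek and Bertsimas & Villalobos Carballo used kernels to apply stochastic gradients directly to policies [2] [3].

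Cheung & Powell proposed instead to keep a user-provided function and correct only its slope [4]. Their two-stage convergence theorem does not require this function to be accurate. Tinoco De Rubira, Roald & Hug extended the procedure to several stages, with radial basis functions that share corrections among similar scenarios [12]. They attributed its good performance to accurate initial approximations. Accuracy does not enter their theorem, however. That theorem gives a convergent subsequence for finite support and no sharing, under two drift assumptions on the iterates themselves.

The closest negative result is due to Fairbank & Alonso [5]. They made related gradient-learning methods diverge by mixing the linear coefficients of a quadratic approximation across stages. Their example has a large curvature error and does not identify a threshold. No such threshold appears to be known.

In this work, the accuracy required by the algorithm of [12] is studied, without modifying the algorithm and without drift assumptions. For equality constraints with deterministic matrices, the errors of the intermediate stages are shown to add in squares, with critical total exactly one. The sufficient condition holds for continuous, stage-wise dependent uncertainty. Scenario-dependent matrices and inequality constraints are then shown to change the answer.

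The convergence proof is a small-gain argument in the sense of Zames [14]. It uses the mirror descent potential [9], an energy identity of the kind used for the least-mean-squares filter [7], and orthogonality arguments similar to those of Tsitsiklis & Van Roy [13].

Section 2 describes the problems, and Section 3 gives the algorithm and the convergence theorem. Section 4 constructs the instances on which convergence fails, and Section 5 concludes. The convergence proof is in the Appendix.

## 2 Equality-Constrained Multi-Stage Problems

Let $\mathcal W_t=(w_1,\dots,w_t)$ be the history of a finite-dimensional exogenous process, with $w_1$ and the initial vector $x_0$ deterministic. For $t=1,\dots,T$, the nested problems are

$$
\underset{x_t\in\mathcal X_t(x_{t-1},\mathcal W_t)}{\text{minimize}}\quad F_t(x_t,\mathcal W_t)+G_t(x_t,\mathcal W_t). \tag{1}
$$

Here $G_T=0$, and $G_t(x,\mathcal W_t)$ is the conditional expectation of the optimal value at stage $t+1$ with input $x$. All stage-$t$ data may depend measurably on $\mathcal W_t$, and this argument is usually omitted. Except in Section 4.6,

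$$
\mathcal X_t(u)=B_tu+b_t+\mathcal U_t, \tag{2}
$$

where $\mathcal U_t$ is a subspace. This covers all linear equality constraints that are solvable for every input. Unlike the feasible sets in [12], these sets can be unbounded.

Curvature is measured against a reference model with costs $\frac12x^\top Q_tx$, where $Q_t\succ0$. Its cost-to-go Hessians are given by $P_T=0$ and

$$
A_t=Q_t+P_t,\qquad u^\top P_{t-1}u=\mathbb E\Big[\min_{x\in B_tu+\mathcal U_t}x^\top A_tx\ \Big|\ \mathcal W_{t-1}\Big]. \tag{3}
$$

The problem has *deterministic matrices* if $B_t$, $\mathcal U_t$ and $Q_t$ do not depend on $\mathcal W_t$.

## 3 Parameterized Stochastic Hybrid Approximation

### 3.1 Background and Overview

The user supplies convex differentiable approximations $\widehat G_t$ of $G_t$, with $\widehat G_T=0$. The algorithm adds a history-dependent linear term to each one. An error in the linear part of $\widehat G_t$ therefore acts only as an initial condition, whereas an error in its curvature persists in every iteration.

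### 3.2 Algorithm

Set $g_t^0=0$ and $g_T^k=0$. At iteration $k$, an independent path $\mathcal W_T^k$ is sampled. Along it, for $t=1,\dots,T$, the decision $x_t^k$ solves

$$
\underset{x\in\mathcal X_t(x_{t-1}^k)}{\text{minimize}}\quad F_t(x)+\widehat G_t(x)+g_t^k(\mathcal W_t^k)^\top x. \tag{4}
$$

Let $\xi_t^k$ be the gradient of the optimal value of the stage-$(t+1)$ subproblem with respect to its input. The update of [12] is

$$
g_t^{k+1}=g_t^k+\beta_k\,\phi_t(\,\cdot\,,\mathcal W_t^k)\big(\xi_t^k-\nabla\widehat G_t(x_t^k)-g_t^k(\mathcal W_t^k)\big), \tag{5}
$$

where $\phi_t(\mathcal W,\mathcal W')=e^{-\gamma_t\|\mathcal W-\mathcal W'\|_2}$ and $\gamma_t>0$. The value $\gamma_t=\infty$ means that $\phi_t$ is the indicator of equal histories, so that nothing is shared.

Solving (4) along every history defines a feasible policy, also denoted by $x^k$. Let $\Delta_k$ be its expected total cost minus that of the optimal policy $x^*$. This gap is random through the earlier samples.

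### 3.3 Accuracy Requirements

A differentiable function $f$ is called *$\epsilon$-close* to a matrix $P\succeq0$ if

$$
f(x)-\tfrac{1-\epsilon}{2}x^\top Px\qquad\text{and}\qquad\tfrac{1+\epsilon}{2}x^\top Px-f(x)
$$

are both convex.

**Assumption 1** (Costs)**.** Each $F_t$ is $\eta$-close to $Q_t$, where $0\le\eta<1$. The quantities $b_t$, $F_t(0)$ and $\nabla F_t(0)$ are bounded over histories.

**Assumption 2** (Approximations)**.** For $2\le t\le T-1$, $\widehat G_t$ is $\epsilon_t$-close to $P_t$, where $0\le\epsilon_t<1$, and $\nabla\widehat G_t(0)$ is bounded over histories. The function $\widehat G_1$ is convex and differentiable.

**Assumption 3** (Step Lengths)**.** The $\beta_k\in(0,1)$ are deterministic, with $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$.

For quadratic costs, one takes $\eta=0$. Then $P_t=\nabla^2G_t$, and $\epsilon_t$ bounds the relative curvature error with respect to the true cost-to-go function. The approximations need not be quadratic, and their curvature may vary with the history.

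### 3.4 Convergence

**Theorem 1.** *Let the constraints have the form (2), and let Assumptions 1–3 hold. Suppose that either*

*(a) the matrices are deterministic and all $\gamma_t$ are finite, or*

*(b) the uncertainty has finite support and all $\gamma_t=\infty$.*

*If*

$$
\eta^2+\sum_{t=2}^{T-1}\epsilon_t^2<1, \tag{6}
$$

*then*

$$
\frac{\sum_{k<K}\beta_k\,\mathbb E\Delta_k}{\sum_{k<K}\beta_k}\to0\qquad\text{as }K\to\infty.
$$

*If the support is finite, then also $x^k\to x^*$ almost surely.*

No accuracy is required at the first stage. The deviations of the costs enter (6) only once, whereas those of the approximations accumulate over the horizon. The case excluded by (a) and (b) is covered, for finite support, by a much more demanding condition.

**Corollary 1.** *Let (2) and Assumptions 1–3 hold, with $\eta=0$, finite support and finite $\gamma_t$. Suppose that $\bar R_t\preceq A_t\preceq\kappa\bar R_t$ for deterministic matrices $\bar R_t\succ0$ and $2\le t<T$. If $\sum_{t=2}^{T-1}\kappa^{t-1}\epsilon_t^2<1$, then both conclusions of Theorem 1 hold.*

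## 4 Worst-Case Problems

### 4.1 Background and Overview

This section shows how far the conditions above are necessary. Throughout, the step lengths are any sequence that satisfies Assumption 3. Table 1 summarizes the outcome.

**Table 1:** Quadratic costs and a common error bound $\epsilon<1$. Cases A–C have constraints of the form (2).

| Case | Setting | Convergence holds if | An instance fails if |
|---|---|---|---|
| A | deterministic matrices, finite $\gamma_t$ | $\epsilon<1/\sqrt{T-2}$ | $\epsilon>1/\sqrt{T-2}$ |
| B | finite support, $\gamma_t=\infty$ | $\epsilon<1/\sqrt{T-2}$ | $\epsilon\ge5/\sqrt{T-2}$ |
| C | finite support, finite $\gamma_t$, $\kappa=25$ | $\epsilon\le5^{1-T}$ | $\epsilon\ge4(4/5)^T$ |
| D | inequality constraints, $T=5$ | no positive tolerance | $\epsilon>0$ |

### 4.2 Problem Formulation

Cases A–C have finite support and share one structure. A decision $x$ is chosen freely at a stage $t_0\in\{1,2\}$, and $x_t=B_tx_{t-1}$ afterwards. If $t_0=2$, then $x_1=0$, $B_2=0$ and $\widehat G_1=0$.

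The reference matrices are $Q_T=I$ and $Q_t=\varrho I$ for $t<T$, where $\varrho>0$ is small. Given symmetric matrices $D_t$ and vectors $h_t^0$, let

$$
F_T=\tfrac12x^\top(I+D_T)x,\qquad \widehat G_t=\tfrac12x^\top(P_t+D_t)x+(h_t^0)^\top x\quad(t_0\le t<T),
$$

and let $F_t=\frac\varrho2\|x\|_2^2$ for $t<T$. The $D_t$ will be chosen to satisfy Assumptions 1 and 2. The optimal policy is zero.

With $\mathcal W_t'$ an independent copy of $\mathcal W_t$, define the operators

$$
(K_tf)(\mathcal W)=\mathbb E[\phi_t(\mathcal W,\mathcal W_t')f(\mathcal W_t')],\qquad Z_t=K_t(s+K_t)^{-1}.
$$

Each $K_t$ is positive semidefinite, so $Z_t$ exists when $\operatorname{Re}s>0$. For a possibly complex decision rule $x$ at stage $t_0$, put $e_T=D_Tx_T$ and

$$
e_t=(I-Z_t)D_tx_t+Z_t\,\mathbb E[B_{t+1}^\top e_{t+1}\mid\mathcal W_t],\qquad Y(s)x=A_{t_0}x+e_{t_0}. \tag{7}
$$

**Lemma 1.** *If $Y(s)x=0$ with $x\ne0$ and $\operatorname{Re}s>0$, then the $h_t^0$ can be chosen so that*

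$$
\mathbb E x_{t_0}^k=\operatorname{Re}\Big(x\prod_{j<k}(1+\beta_js)\Big),
$$

*where the expectation is over the samples. In particular, suppose that $Y(s)$ preserves a fixed real subspace for all $s>0$, and has negative determinant on it for some $s>0$. Then $\mathbb E\Delta_k\to\infty$ for suitable $h_t^0$.*

*Proof.* Write $h_t=g_t+h_t^0$ and $e_t=h_t+D_tx_t$, with $h_T=0$. Subproblem (4) gives $A_{t_0}x+e_{t_0}=0$. The conditional mean of the increment (5) is

$$
\beta_kK_t\big(\mathbb E[B_{t+1}^\top e_{t+1}\mid\mathcal W_t]-e_t\big),
$$

which is $\beta_k$ times a fixed linear map of $h$. If (7) holds and $Y(s)x=0$, then $h_t=e_t-D_tx_t$ is an eigenvector of this map, with eigenvalue $s$ and associated decision $x$. Its real part is the required $h^0$.

As $s\to\infty$, $Y(s)$ tends to $A_{t_0}+D_{t_0}\succ0$. A negative determinant therefore yields a real singular point $s>0$ and a real null vector. Then $\|\mathbb Ex_{t_0}^k\|\to\infty$. Strong convexity and Jensen's inequality give $\mathbb E\Delta_k\to\infty$. ∎

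### 4.3 Case A: Deterministic Matrices

**Theorem 2.** *Let finite $\gamma_t>0$ and numbers $\eta,\epsilon_2,\dots,\epsilon_{T-1}\in[0,1)$ be given, with $\eta^2+\sum_t\epsilon_t^2>1$. There is a problem of the form (2) with deterministic matrices and finite support, together with quadratic approximations, for which Assumptions 1 and 2 hold and $\mathbb E\Delta_k\to\infty$.*

*Proof.* The construction makes each stage slow to correct a different coordinate. Take $t_0=2$ and $B_t=I$ for $t>2$. Decisions have coordinates indexed by $j=2,\dots,T$, with unit vectors $\iota_j$.

Let $N$ be a large integer, and let $\omega_2,\dots,\omega_T$ be independent uniform signs. Set $w_2=(\sigma_j\omega_j)_j$ with $\sigma_j=N^{j-T}$. For $t\ge3$, let $w_t$ be independent and uniform on $N$ points at mutual distance $L$.

Put $\epsilon_T=\eta$, $\boldsymbol\epsilon=(\epsilon_2,\dots,\epsilon_T)$ and $v=\boldsymbol\epsilon/\|\boldsymbol\epsilon\|_2$. Choose symmetric orthogonal matrices $H_t$ with $H_t\iota_t=v$, and let

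$$
D_t=-\epsilon_t\,\Omega H_t\Omega,\qquad\Omega=\operatorname{diag}(\omega_j).
$$

Since $P_t\succeq I$ for $2\le t<T$, Assumptions 1 and 2 hold.

By symmetry, $K_t\omega_j=\kappa_{tj}\omega_j$, where $\kappa_{tj}=\mathbb E[\phi_t(\mathcal W_t,\mathcal W_t')\omega_j\omega_j']$. Let $\rho_j$ be the distance between $w_2$ and $w_2'$ in the coordinates other than $j$. As $L\to\infty$,

$$
N^{t-2}\kappa_{tj}\to\tfrac12\,\mathbb E\Big[e^{-\gamma_t\rho_j}-e^{-\gamma_t(\rho_j^2+4\sigma_j^2)^{1/2}}\Big].
$$

The limit is at most $\gamma_t\sigma_j$. The event $\rho_j=0$ shows that it is at least $2^{1-T}(1-e^{-2\gamma_t\sigma_j})$. Hence, for $L=L(N)$ large enough, $\kappa_{tj}/N^{2-T+j-t}$ lies between two positive constants independent of $N$.

The rules $x=\Omega\bar x$, with $\bar x$ constant, form a subspace preserved by every $D_t$ and $K_t$. In the coordinates $\bar x$,

$$
Y(s)=A_2-\sum_{t=2}^T\epsilon_tZ_2\cdots Z_{t-1}(I-Z_t)H_t,
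$$

where $Z_T=0$ and $Z_t=\operatorname{diag}_j\big(\kappa_{tj}/(s+\kappa_{tj})\big)$ for $t<T$.

Take $s=N^{5/2-T}$, and let $N\to\infty$ and $\varrho\to0$. Then $Z_t$ tends to the projection onto the coordinates $j>t$, so

$$
Y(s)\to I-\sum_{t=2}^T\epsilon_t\iota_t\iota_t^\top H_t=I-\boldsymbol\epsilon v^\top.
$$

The limit has determinant $1-\|\boldsymbol\epsilon\|_2<0$. Lemma 1 therefore applies for large $N$ and small $\varrho$. ∎

### 4.4 Case B: No Generalization

The order $T^{-1/2}$ is necessary even when there is only one scenario.

**Theorem 3.** *If $5/\sqrt{T-2}\le\epsilon<1$, there is a deterministic scalar problem of the form (2), with approximations satisfying Assumptions 1 and 2 for $\eta=0$ and $\epsilon_t=\epsilon$, on which $x_1^k$ is unbounded.*

*Proof.* Let $m=T-2$, so that $m\ge26$. Take $t_0=1$, $B_t=1$ and $D_1=D_T=0$. Every $Z_t$ equals $z=1/(1+s)$, and

$$
Y(s)=A_1+(1-z)\sum_{j=1}^mz^jD_{j+1}.
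$$

As the real numbers $D_t$ range over $[-\epsilon,\epsilon]$, the second term fills a compact convex subset of $\mathbb C$.

At $s=i/\sqrt m$, one has $z=e^{-i\vartheta}\cos\vartheta$, with $\sin\vartheta=|1-z|=(m+1)^{-1/2}$ and $|z|^m\ge e^{-1/2}$. In every unit direction, the support function of the set is at least

$$
\epsilon|1-z||z|^m\min_\psi\sum_{j=1}^m\cos^2(\psi+j\vartheta)\ \ge\ \frac{\epsilon\,(m-\sqrt{m+1})}{2\sqrt{e(m+1)}}\ >\ 1.
$$

The last inequality uses $\sqrt{m+1}\le m/5$. By continuity, the set contains a centered disk of radius greater than one for some nearby $s$ with $\operatorname{Re}s>0$.

Since $A_1\to1$ as $\varrho\to0$, the $D_t$ can be chosen so that $Y(s)=0$. Lemma 1 gives $x_1^k=\operatorname{Re}\prod_{j<k}(1+\beta_js)$. The modulus of the product tends to infinity, and its argument tends to infinity by vanishing increments. Hence $x_1^k$ is unbounded. ∎

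### 4.5 Case C: Generalization Across Different Matrices

**Theorem 4.** *Let finite $\gamma_t>0$ be given, and let $4(4/5)^T\le\epsilon<1$. There is a scalar problem of the form (2) with two scenarios, quadratic costs, and $A_t\in[1/5,5]$ for $t\ge2$, on which $\mathbb E\Delta_k\to\infty$. The approximations have exact curvature except at stage $T-1$, where $\epsilon_{T-1}=\epsilon$.*

By Theorem 1(b), the same instance converges when $\gamma_t=\infty$. The failure is thus caused by the sharing of corrections.

*Proof.* Take $t_0=2$ and $w_2=\sigma\omega$ for a uniform sign $\omega$, with no later randomness. For $t\ge3$, let

$$
B_t=2^{(-1)^t\omega}=\tfrac54+\tfrac34(-1)^t\omega.
$$

Then $x_t=c_tx_2$, where $c_t=1$ for even $t$ and $c_t=2^{-\omega}$ for odd $t$. As $\varrho\to0$, $A_t\to c_T^2/c_t^2\in[1/4,4]$. Moreover, $P_{T-1}=B_T^2$. Set $D_{T-1}=\epsilon(-1)^T\omega B_T^2$ and all other $D_t=0$.

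The eigenvalues of $K_t$ on the functions $1$ and $\omega$ are $(1\pm e^{-2\gamma_t\sigma})/2$. With $s=\sqrt\sigma$ and $\sigma\to0$, each $Z_t$ therefore tends to the operator that averages over $\omega$. Letting also $\varrho\to0$ in (7) gives

$$
Y(s)x\to c_T^2x-\tfrac34\big(\tfrac54\big)^{T-4}\epsilon\,\mathbb E[B_T^2c_{T-1}x].
$$

This is a rank-one perturbation of a positive diagonal operator. Its determinant has the sign of

$$
1-\tfrac34\big(\tfrac54\big)^{T-4}\epsilon\,\mathbb E[1/c_{T-1}]\ \le\ 1-3\big(\tfrac45\big)^4<0.
$$

Lemma 1 completes the proof. ∎

### 4.6 Case D: Inequality Constraints

A constraint can leave the true cost-to-go unchanged at every reachable state and still amplify slope errors. The next proof uses this to produce a relay oscillation, which is analyzed through its return map as in [1].

**Theorem 5.** *For every $\epsilon\in(0,1)$, there is a deterministic five-stage problem with costs $\frac12\|x_t\|_2^2$, linear constraints, and nonempty compact feasible sets for all inputs, with the following property. There are convex differentiable approximations such that*

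$$
\widehat G_t-(1-\epsilon)G_t\qquad\text{and}\qquad(1+\epsilon)G_t-\widehat G_t
$$

*are convex for all $t$, and $x_1^k$ takes each of the values $1$ and $-1$ infinitely often, although $x_1^*=0$.*

This excludes convergence of the whole sequence. It does not contradict the subsequence statement of [12].

*Proof.* For a parameter $N\ge2$, impose

$$
x_1\in[-1,1],\quad x_2=x_1,\quad x_3=x_2,\quad x_4=(x_3,q),\quad |x_3+q/N|\le1,\quad x_5=x_4.
$$

Then

$$
G_4=\tfrac12(x^2+q^2),\quad G_3=x^2+N^2(|x|-1)_+^2,\quad G_2=G_3+\tfrac12x^2,\quad G_1=G_3+x^2.
$$

Up to linear terms chosen below, let $\widehat G_t=G_t$ for $t\le3$ and $\widehat G_4=G_4-\epsilon xq$. These functions have the stated accuracy.

*The recursion.* Include the linear terms in the slopes. Write the slopes as $-N\epsilon y_t$ for $t\le3$, and as $(p,\epsilon m)$ for $t=4$. In the forward pass, $x$ is the projection of $N\epsilon y_1/5$ onto $[-1,1]$, and $q$ is the projection of $\epsilon(x-m)/2$ onto $[-N(1+x),N(1-x)]$.

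Put $\mu=x-m-2q/\epsilon$. The stage-4 value has derivative $2x+p-\epsilon q+N\epsilon\mu$. Hence the increments of $(y_1,y_2,y_3,m,p)$ are $\beta_k$ times

$$
\Big(y_2-y_1,\ \ y_3-y_2,\ \ -\mu-y_3-\frac{p-\epsilon q}{N\epsilon},\ \ x-m,\ \ \epsilon q-p\Big). \tag{8}
$$

The recursion commutes with negation. In the box $|y_t|\le3$, $|m|\le1$, $|p|\le\epsilon^2$, one has $|q|\le\epsilon$ and $|\mu|\le2$, so this box is invariant. Within it, $x=\pm1$ implies $q=0$ and $\mu=x-m$.

*The limiting return map.* For large $N$ and small steps, the dynamics on $y_1>0$ approach

$$
\dot y_1=y_2-y_1,\quad\dot y_2=y_3-y_2,\quad\dot y_3=m-1-y_3,\quad\dot m=1-m. \tag{9}
$$

Start from $y_1=0$ and $(y_2,y_3,1-m)=(v,a,c)$ with $v,a,c>0$. Then

$$
y_1(\tau)=e^{-\tau}(v\tau+a\tau^2/2-c\tau^3/6).
$$

This function is positive until the unique $\tau>0$ with $c\tau^2/6=v+a\tau/2$. Negating the state at that time gives

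$$
\Phi(v,a,c)=\big(e^{-\tau}(v+c\tau^2/6),\ \ e^{-\tau}(c\tau-a),\ \ 2-ce^{-\tau}\big).
$$

With $\rho=2-\sqrt3$ and $\tau=-\log\rho$, substitution shows that $\Phi$ has the fixed point

$$
c=\frac2{1+\rho},\qquad a=\frac{\rho c\tau}{1+\rho},\qquad v=\frac{\rho c\tau^2}{6(1-\rho)}.
$$

At this point, the logarithmic differentials, marked by hats, satisfy

$$
\begin{aligned}
\hat\tau&=\rho\hat v+(1-2\rho)\hat a-(1-\rho)\hat c,\\
\hat v'&=\rho\hat v+(1-\rho)\hat c+(2-2\rho-\tau)\hat\tau,\\
\hat a'&=-\rho\hat a+(1+\rho)\hat c+(1+\rho-\tau)\hat\tau,\\
\hat c'&=-\rho\hat c+\rho\tau\hat\tau.
\end{aligned}
$$

The entries of the resulting Jacobian are bounded in absolute value by those of

$$
\begin{pmatrix}0.308&0.069&0.625\\0.014&0.291&1.304\\0.095&0.164&0.527\end{pmatrix}.
$$

This matrix maps $(1.2,2,1)^\top$ to a vector that is strictly smaller in every entry. Thus $\Phi$ is a local contraction in a weighted maximum norm of the logarithms. It maps some small compact neighborhood $\mathcal B$ of the fixed point into the interior of $\mathcal B$.

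*The discrete iteration.* Call iteration $k$ a *positive crossing* if the state is in the box, $0\le y_1\le6\beta_{k-1}$, and $(y_2,y_3,1-m)\in\mathcal B$. Define negative crossings by negation. It is claimed that, for some $N$ and $k_0$, every positive crossing at $k\ge k_0$ is followed by an iteration with $x=1$ and then by a negative crossing.

Otherwise, there are counterexamples with $N\to\infty$ and $k\to\infty$. Interpolate them linearly, giving step $j$ duration $\beta_j$. Since (8) is bounded, a subsequence converges locally uniformly. The limit satisfies the first two equations of (9) everywhere, and starts with $y_1=0$ and $\dot y_1>0$.

On compact time intervals where the limiting $y_1$ is positive, the iterates eventually have $x=1$. The limit therefore follows (9) up to its return time, where $\dot y_1<0$. Near that time, the iterates change sign in a step of size at most $6\beta_j$. This is a negative crossing, because $\Phi(\mathcal B)$ lies in the interior of $\mathcal B$. The contradiction proves the claim. By symmetry, crossings then alternate forever.

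*The initial slopes.* On $\mathbb R^5$, one step of (8) is a triangular linear map with diagonal $1-\beta_k\ne0$, plus a bounded continuous map. By Brouwer's fixed-point theorem, such a map is onto. The linear terms can therefore be chosen so that $k_0$ is a positive crossing. ∎

## 5 Conclusions

The accuracy needed by parameterized stochastic hybrid approximation has been determined for equality-constrained problems with deterministic matrices. The squared relative curvature errors add, and their critical total is one. Sharing corrections among scenarios with different matrices can make the tolerance exponentially small, and inequality constraints can remove it.

The case of equality in (6), the best constant in Case B, and convergence without averaging under continuous uncertainty have not been settled.

## A Convergence Analysis

The errors are first defined and related across consecutive stages. These relations are then summed and applied to a potential function. The hypotheses of Theorem 1 are assumed. The notation $\|y\|_M^2=y^\top My$ is used, and $C$ denotes constants that depend only on the problem and the approximations.

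The total cost is continuous and strongly convex on the closed affine space of feasible square-integrable policies. It therefore has a unique minimizer $x^*$. Define

$$
\lambda_T^*=0,\qquad \ell_t^*=\nabla F_t(x_t^*)+\lambda_t^*,\qquad\lambda_{t-1}^*=\mathbb E[B_t^\top\ell_t^*\mid\mathcal W_{t-1}].
$$

Perturbing $x_t^*$ within $\mathcal U_t$ and propagating the change through the $B_j$ shows that $\ell_t^*\perp\mathcal U_t$. Hence the square-integrable slopes $g_t^*=\lambda_t^*-\nabla\widehat G_t(x_t^*)$ generate $x^*$.

Fix square-integrable slopes $g$, with policy $x$. Let $\lambda_t=\nabla\widehat G_t(x_t)+g_t$ and $\ell_t=\nabla F_t(x_t)+\lambda_t$. Optimality in (4) gives

$$
\ell_t\perp\mathcal U_t,\qquad\xi_{t-1}=B_t^\top\ell_t.
$$

The mean correction is $r_t=\mathbb E[\xi_t\mid\mathcal W_t]-\lambda_t$. Define the errors

$$
\begin{gathered}
z_t=x_t-x_t^*,\qquad h_t=g_t-g_t^*,\qquad e_t=h_t+d_t,\\
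d_t=\nabla\widehat G_t(x_t)-\nabla\widehat G_t(x_t^*)-P_tz_t,\\
f_t=\nabla F_t(x_t)-\nabla F_t(x_t^*)-Q_tz_t.
\end{gathered}
$$

In this Appendix, $z_0=0$ and $e_T=0$. By (6), there is $\delta\in(0,1)$ such that, with $\bar\eta^2=\eta^2/(1-\delta)$,

$$
\theta:=1-\bar\eta^2-\sum_{t=2}^{T-1}\epsilon_t^2>0.
$$

Set $R_t=P_t+\delta Q_t\succ0$. For stage-$t$ quantities, write $\langle a,b\rangle=\mathbb E[a^\top R_t^{-1}b]$ and $|a|^2=\langle a,a\rangle$.

**Lemma 2.** *For $2\le t<T$, $\|d_t\|_{R_t^{-1}}\le\epsilon_t\|z_t\|_{P_t}$. For every $t$ and every vector $y$,*

$$
\|y+f_t\|_{A_t^{-1}}^2\le\|y\|_{R_t^{-1}}^2+\bar\eta^2\|z_t\|_{Q_t}^2. \tag{10}
$$

*Proof.* If $-\epsilon P\preceq D\preceq\epsilon P$, then $|a^\top Db|\le\epsilon\|a\|_P\|b\|_P$. Apply this along a segment to $D=\nabla^2\widehat G_t-P_t$, mollifying first if necessary. This gives $|a^\top d_t|\le\epsilon_t\|a\|_{R_t}\|z_t\|_{P_t}$, which is the first claim.

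In the same way, $|a^\top f_t|\le\bar\eta\|a\|_{(1-\delta)Q_t}\|z_t\|_{Q_t}$. Since $A_t=R_t+(1-\delta)Q_t$, the Cauchy–Schwarz inequality applied to $a^\top y+a^\top f_t$ gives (10). ∎

Let $\Pi_t$ be the $A_t$-orthogonal projection onto $\mathcal U_t$, and define

$$
v_t=A_t^{-1}(e_t+f_t),\qquad u_t=\mathbb E\|\Pi_tv_t\|_{A_t}^2,\qquad U=\sum_{t=1}^Tu_t,\qquad n_t=r_t+e_t.
$$

The next lemma separates a slope error into two orthogonal parts. One changes the present decision, and the other is passed to the preceding stage.

**Lemma 3.** *It holds that $\sum_t\mathbb E\|z_t\|_{Q_t}^2=U$, $\ \mathbb E\|z_t\|_{P_t}^2\le U$, and $u_1=\|z_1\|_{A_1}^2$. For $2\le t\le T$,*

$$
|n_{t-1}|^2\le|e_t|^2-u_t+\bar\eta^2\,\mathbb E\|z_t\|_{Q_t}^2. \tag{11}
$$

*Proof.* Let $M_t=(I-\Pi_t)B_t$. By (3), $P_{t-1}=\mathbb E[M_t^\top A_tM_t\mid\mathcal W_{t-1}]$. Since $\ell_t-\ell_t^*=A_t(z_t+v_t)\perp\mathcal U_t$ and $z_t-B_tz_{t-1}\in\mathcal U_t$,

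$$
z_t=M_tz_{t-1}-\Pi_tv_t.
$$

The two terms are $A_t$-orthogonal. Hence

$$
\mathbb E\|z_t\|_{Q_t}^2+\mathbb E\|z_t\|_{P_t}^2=\mathbb E\|z_{t-1}\|_{P_{t-1}}^2+u_t.
$$

This identity and its partial sums prove the first three claims.

Next,

$$
B_t^\top(\ell_t-\ell_t^*)=M_t^\top A_t\big(M_tz_{t-1}+(I-\Pi_t)v_t\big).
$$

Take the conditional mean and subtract $\lambda_{t-1}-\lambda_{t-1}^*=P_{t-1}z_{t-1}+e_{t-1}$. This gives

$$
n_{t-1}=\mathbb E[M_t^\top A_t(I-\Pi_t)v_t\mid\mathcal W_{t-1}].
$$

For every vector $a$, the conditional Cauchy–Schwarz inequality yields

$$
(a^\top n_{t-1})^2\le\|a\|_{P_{t-1}}^2\,\mathbb E\big[\|(I-\Pi_t)v_t\|_{A_t}^2\mid\mathcal W_{t-1}\big].
$$

Since $P_{t-1}\preceq R_{t-1}$, it follows that $|n_{t-1}|^2\le\mathbb E\|v_t\|_{A_t}^2-u_t$. Inequality (10) now gives (11). ∎

**Lemma 4.** *Let $S=U+\sum_{t=2}^{T-1}|n_t-h_t|^2$. Then*

$$
-2z_1^\top r_1+2\sum_{t=2}^{T-1}\langle h_t,r_t\rangle\le-\theta S. \tag{12}
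$$

*Moreover, $|h_t|^2+|e_t|^2+|r_t|^2\le CS$ for $2\le t<T$.*

*Proof.* From $e_t=h_t+d_t$ and $r_t=n_t-e_t$,

$$
2\langle h_t,r_t\rangle=|n_t|^2-|e_t|^2+|d_t|^2-|n_t-h_t|^2. \tag{13}
$$

At the first stage, $z_1\in\mathcal U_1$ implies $z_1^\top(e_1+f_1)=-u_1$. Young's inequality and (10) then give

$$
-2z_1^\top r_1=-2z_1^\top(n_1+f_1)-2u_1\le|n_1|^2+\bar\eta^2\|z_1\|_{Q_1}^2-u_1.
$$

Add (13) for $t=2,\dots,T-1$, and apply (11) for $t=2,\dots,T$. The left side of (12) is at most

$$
-(1-\bar\eta^2)U+\sum_{t=2}^{T-1}|d_t|^2-\sum_{t=2}^{T-1}|n_t-h_t|^2.
$$

Lemmas 2 and 3 give $|d_t|^2\le\epsilon_t^2U$. Since $\theta\le1$, this proves (12).

The last claim follows by backward induction from $e_T=0$, using

$$
|n_t|\le|e_{t+1}|+\sqrt U,\qquad |h_t|\le|n_t|+\sqrt S,\qquad |e_t|\le|h_t|+\sqrt U.\qquad∎
$$

Let $\mathcal H_t$ be the reproducing kernel Hilbert space of $\phi_t$ on the support of $\mathcal W_t$, taken componentwise. In case (b), it consists of all functions on the nodes, with the unweighted $\ell^2$ norm.

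In case (a), $\mathcal H_t$ is dense in $L^2$. Indeed, let $\nu$ be the law of $\mathcal W_t$. If a scalar function $f$ is orthogonal to $\mathcal H_t$, then $\iint\phi_t\,d(f\nu)\,d(f\nu)=0$. The function $e^{-\gamma_t\|\cdot\|_2}$ has a strictly positive Fourier transform, so $f\nu=0$.

Choose $g_t^\circ\in\mathcal H_t$ for $2\le t<T$, and put $\zeta^2=\sum_t|g_t^\circ-g_t^*|^2$. With $\Psi=F_1+\widehat G_1$, define the nonnegative functions

$$
\begin{aligned}
V_1(g_1)&=2\Big(\Psi(x_1^*)+g_1^\top x_1^*-\min_{x\in\mathcal X_1}\{\Psi(x)+g_1^\top x\}\Big),\\
V(g)&=V_1(g_1)+\sum_{t=2}^{T-1}\big\|R_t^{-1/2}(g_t-g_t^\circ)\big\|_{\mathcal H_t}^2.
\end{aligned}
$$

**Lemma 5.** *Let $V^k$ and $S^k$ be the values of $V$ and $S$ at $g^k$, and let $\mathbb E_k$ condition on the earlier samples. For all large $k$,*

$$
\mathbb E_kV^{k+1}\le V^k-\tfrac\theta4\beta_kS^k+C\beta_k\zeta^2+C\beta_k^2, \tag{14}
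$$

*where $C$ does not depend on $g^\circ$.*

*Proof.* Let $2\le t<T$. Multiplication by $R_t^{-1/2}$ commutes with the kernel, because either $R_t$ is deterministic or the kernel is diagonal. By the reproducing property, the conditional mean increment of the stage-$t$ term of $V$ is

$$
2\beta_k\langle g_t-g_t^\circ,r_t\rangle+\beta_k^2\,\mathbb E\|\xi_t-\lambda_t\|_{R_t^{-1}}^2.
$$

Since $\Psi$ is strongly convex, $V_1$ has the Lipschitz gradient $-2z_1$. It is unchanged by adding a vector orthogonal to $\mathcal U_1$, such as a multiple of $\ell_1$. Its mean increment is therefore at most

$$
-2\beta_kz_1^\top r_1+C\beta_k^2\,\mathbb E\|\xi_1+\nabla F_1(x_1)\|_2^2.
$$

Recall that $\ell_t-\ell_t^*=A_tz_t+e_t+f_t$ and $\lambda_t-\lambda_t^*=P_tz_t+e_t$. By Lemmas 2–4, all the second moments above are at most $C(1+S)$. Lemma 4 also gives

$$
2\sum_{t=2}^{T-1}\langle g_t^*-g_t^\circ,r_t\rangle\le\tfrac\theta2S+C\zeta^2.
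$$

Combining these bounds with (12) proves (14) once $C\beta_k\le\theta/4$. ∎

*Proof of Theorem 1.* By induction, each $g^k$ is bounded by a deterministic constant, so all the expectations are finite. Assumption 1 and the first-order conditions at $x^*$ give $\Delta_k\le\frac{1+\eta}2U\le S^k$. Taking expectations in (14) and summing gives

$$
\limsup_{K\to\infty}\frac{\sum_{k<K}\beta_k\mathbb E\Delta_k}{\sum_{k<K}\beta_k}\le C\zeta^2.
$$

By density, $\zeta$ can be made arbitrarily small. This proves the first conclusion.

For finite support, take $g^\circ=g^*$, so that $\zeta=0$. The Robbins–Siegmund theorem [11] applies to nonnegative adapted sequences with $\mathbb E_kV^{k+1}\le V^k-a_k+c_k$ and $\sum c_k<\infty$. It states that, almost surely, $V^k$ converges and $\sum a_k<\infty$. Hence $S^k\to0$ along a subsequence.

Along this subsequence, $z_1\to0$ and $h_t\to0$ for $t\ge2$. The optimality of $x_1$ gives

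$$
V_1=2\big(\Psi(x_1^*)-\Psi(x_1)+\nabla\Psi(x_1)^\top z_1\big),
$$

so $V^k\to0$ along the subsequence, and therefore along the whole sequence. It follows that $g_t^k\to g_t^*$ for $t\ge2$ and, by strong convexity, that $x_1^k\to x_1^*$. The solution of (4) is continuous in its input and its slope, so $x^k\to x^*$. ∎

*Proof of Corollary 1.* Since $f_t=0$, Lemmas 2 and 3 hold with $R_t=A_t$ and $\bar\eta=0$. For stage-$t$ quantities with $2\le t<T$, define

$$
[y]^2=\kappa^{t-2}\,\mathbb E[y^\top\bar R_t^{-1}y],\qquad\text{so that}\qquad\kappa^{t-2}|y|^2\le[y]^2\le\kappa^{t-1}|y|^2.
$$

At stages $1$ and $T$, let $[y]=|y|$. Then (11) and Lemma 2 give

$$
[n_{t-1}]^2\le[e_t]^2-u_t,\qquad[d_t]^2\le\kappa^{t-1}\epsilon_t^2U.
$$

Identity (13) holds in any inner product. Lemma 4 therefore holds in the new norms, with $\theta=1-\sum_t\kappa^{t-1}\epsilon_t^2$. For $2\le t<T$, these norms have deterministic matrices, so the proofs of Lemma 5 and Theorem 1 apply with $\kappa^{2-t}\bar R_t$ in place of $R_t$. ∎
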